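# Estimation of weak ARMA models with ergodic regime changes under finite information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator (LSE) of ARMA models whose coefficients are driven by an observed finite-valued regime process, with uncorrelated but possibly dependent errors. Boubacar Maïnassara and Rabehasaina proved asymptotic normality when the regime is strongly mixing and the products of companion matrices decay exponentially in $L^r$ for some $r>8$. We remove both requirements. The regime may be any stationary ergodic process. Stability is required only through negative Lyapunov exponents and a finite information matrix. Under identifiability, the LSE then has a limit law at rate $\sqrt n$ if and only if the normalized score has one. Asymptotic normality follows for martingale difference errors and for strongly mixing errors, conditionally on almost every regime path. Finiteness of the information cannot be replaced by moments of lower order. Without it, the LSE may converge arbitrarily slowly, even for Gaussian errors.

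## 1. Introduction

Time series whose coefficients change with the state of an environment go back at least to Nicholls and Quinn (1982) and Hamilton (1989). One branch of the literature takes the coefficients to be deterministic functions of time (see Bibi and Francq (2003), Azrak and Mélard (2006), Alj et al. (2015), and Francq et al. (2011) for periodic models with dependent errors). Another lets them follow a hidden Markov chain (see Francq and Zakoïan (2001) for stationarity, and Boubacar Maïnassara et al. (2026) for moment estimators of autoregressions with dependent errors).

We are concerned with ARMA models with regime changes (ARMARC models), in which the regime is observed. Francq and Gautier (2004a,b) studied their LSE for independent errors. The closest work to ours is Boubacar Maïnassara and Rabehasaina (2020), hereafter BMR, who treat *weak* models, where the errors are only uncorrelated. We know of no improvement of their central limit theorem (their Theorem 3.8). It assumes that the noise and the regime are independent and that, for some $\nu>0$:

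- the strong mixing coefficients of both processes satisfy $\sum_h\alpha(h)^{\nu/(\nu+2)}<\infty$;
- the noise has a moment of order $4+2\nu$;
- the products of companion matrices decay exponentially in $L^{8+4\nu}$, uniformly in the parameter.

The first condition excludes periodic calendars and very persistent regimes. The third sharply limits the time that may be spent in an unstable or non-invertible regime.

We show that the regime need only be ergodic. We also replace the third condition by negativity of the Lyapunov exponents and finiteness of the information matrix $J$. The latter is needed merely to write down the asymptotic covariance $J^{-1}IJ^{-1}$. For Markov regimes, the exponent $8+4\nu$ drops to $2$, at the true parameter only. The assumptions on the noise are weakened as well, and the convergence holds conditionally on the regimes.

The usual proof, by a Taylor expansion with an integrable remainder, is not available. Under our assumptions the least squares criterion itself can have infinite expectation arbitrarily close to the true parameter. We use instead an exact identity in which the only uncontrolled term is a square, and so has a favourable sign. The identity relies on a backward (adjoint) filter, a standard device in control theory.

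Section 2 describes the model. Section 3 contains the main results and the comparison with BMR. Section 4 examines the sharpness of the information condition on two examples, and Section 5 concludes. The results of Section 3 are proved in the appendix.

## 2. Model and assumptions

Let $\Delta=(\Delta_t)_{t\in\mathbb Z}$ be an observed stationary process with values in a set $\mathcal S$ of $K$ states, each of positive probability. The ARMARC$(p,q)$ model, $p+q\ge1$, is
$$X_t-\sum_{i=1}^pa_i^0(\Delta_t)X_{t-i}=\epsilon_t-\sum_{j=1}^qb_j^0(\Delta_t)\epsilon_{t-j}.\tag{1}$$
The parameter $\theta=(a_i(s),b_j(s))$ ranges over a set $\Theta\subset\mathbb R^d$, $d=(p+q)K$, and its true value is $\theta_0$. For a sequence $y$, put
$$(\mathcal A_\theta y)_t=y_t-\sum_{i=1}^pa_i(\Delta_t)y_{t-i},\qquad(\mathcal B_\theta y)_t=y_t-\sum_{j=1}^qb_j(\Delta_t)y_{t-j}.$$

Let $A(s)$ and $B(s,\theta)$ be the companion matrices with first rows $(a_i^0(s))_{i\le p}$ and $(b_j(s))_{j\le q}$. Write
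$$A_{t,k}=A(\Delta_t)\cdots A(\Delta_{t-k+1}),\qquad B_{t,k}(\theta)=B(\Delta_t,\theta)\cdots B(\Delta_{t-k+1},\theta).$$
The top Lyapunov exponents are
$$\gamma_A=\inf_{k\ge1}k^{-1}\mathbb E\ln\|A_{0,k}\|,\qquad\gamma_B(\theta)=\inf_{k\ge1}k^{-1}\mathbb E\ln\|B_{0,k}(\theta)\|.$$
Terms and conditions involving $A$ are omitted when $p=0$, and those involving $B$ when $q=0$. We denote by $\mathbb P_\Delta$ and $\mathbb E_\Delta$ probability and expectation given the whole path $\Delta$. We make the following assumptions.

**(H1)** The process $(\Delta_t,\epsilon_t)$ is strictly stationary and ergodic. Moreover $\mathbb E_\Delta\epsilon_t=0$ and $\mathbb E_\Delta(\epsilon_t\epsilon_{t'})=\sigma^2(\Delta_t)\mathbf 1_{[t=t']}$, with $0<\sigma(s)<\infty$.

**(H2)** The set $\Theta$ is compact, $\theta_0$ is an interior point, $\gamma_A<0$, and $\gamma_B(\theta)<0$ for every $\theta\in\Theta$.

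**(H3)** The $d$ components of
$$\phi_t=\big(-\mathbf 1_{[\Delta_t=s]}X_{t-i},\ \mathbf 1_{[\Delta_t=s]}\epsilon_{t-j}\big)_{i\le p,\ j\le q,\ s\in\mathcal S}$$
are linearly independent random variables. Here $X$ is the stationary solution of (1), see Proposition 3.1.

The moment identities in (H1) hold for any weak white noise independent of $\Delta$. They also allow the variance to depend on the regime. We write $\eta_t=\epsilon_t/\sigma(\Delta_t)$. Assumption (H3) is the identifiability condition.

The stationary residuals are defined by $\mathcal B_\theta\epsilon(\theta)=\mathcal A_\theta X$. The computable residuals are defined by $\mathcal B_\theta e(\theta)=\mathcal A_\theta\tilde X$, where $\tilde X_t=X_t\mathbf 1_{[t\ge1]}$ and $e_t(\theta)=0$ for $t\le0$. As in BMR, the LSE $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
$$Q_n(\theta)=\frac1{2n}\sum_{t=1}^ne_t^2(\theta).$$
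Note that $Q_n$ is a polynomial, defined on all of $\mathbb R^d$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_r$ the norm of $L^r(\mathbb P)$. The letter $C$ denotes a constant that may change from line to line. We write $\mathbf B_\theta$ for the $n\times n$ lower triangular matrix by which $\mathcal B_\theta$ acts on $(y_1,\dots,y_n)$ when $y_t=0$ for $t\le0$.

## 3. Case of a general ergodic process $(\Delta_t)_{t\in\mathbb Z}$

### 3.1. Stationarity

The existence part of the first result is classical, see Brandt (1986) and Bougerol and Picard (1992).

**Proposition 3.1.** *Assume (H1) and (H2). Equation (1) and the equation defining $\epsilon(\theta)$ have unique solutions that are jointly stationary with $(\Delta,\epsilon)$. Almost surely, $\epsilon_t(\cdot)$ is continuous on $\Theta$ and differentiable at $\theta_0$, and $\epsilon_t(\theta_0)=\epsilon_t$. Moreover*
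$$Z_t:=\nabla\epsilon_t(\theta_0)=\sum_{i\ge1}c_{t,i}\,\eta_{t-i},\tag{2}$$
*where $c_{t,i}=c_i(\Delta_t,\dots,\Delta_{t-i})\in\mathbb R^d$. The series converges almost surely and in $L^2(\mathbb P_\Delta)$. The components of $Z_0$ are linearly independent if and only if (H3) holds.*

Put $\mu_i=\|c_{0,i}\|_2$, so that $\mathbb E|Z_0|^2=\sum_i\mu_i^2$. Our information condition is the following.

**(H4)** $\mathbb E|Z_0|^2<\infty$. In other words, the matrix $J=\mathbb E(Z_0Z_0')$ exists.

Under (H4), assumption (H3) says exactly that $J$ is invertible.

### 3.2. Preliminary results

Let
$$\Upsilon_t=\epsilon_tZ_t,\qquad S_n=\frac1{\sqrt n}\sum_{t=1}^n\Upsilon_t,\qquad\tilde S_n=\sqrt n\,\nabla Q_n(\theta_0).$$
For $u\in\mathbb R^d$, let
$$\Lambda_n(u)=2n\{Q_n(\theta_0+u/\sqrt n)-Q_n(\theta_0)\},\qquad\Lambda_n^*(u)=2u'\tilde S_n+u'Ju.$$
The next proposition is the main step. It uses no mixing, and no moment of order greater than two.

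**Proposition 3.2.** *Assume (H1), (H2) and (H4). For almost every path $\Delta$:*

1. *$\tilde S_n-S_n\to0$, $\mathbb P_\Delta$-almost surely.*
2. *For every $M>0$, $\sup_{|u|\le M}|\Lambda_n(u)-\Lambda_n^*(u)|\to0$ in $\mathbb P_\Delta$-probability.*
3. *For every $\kappa>0$ there is $r>0$ such that*
$$\mathbb P_\Delta\big(\Lambda_n(u)\ge\Lambda_n^*(u)-\kappa|u|^2\ \text{ for all }|u|\le r\sqrt n\big)\to1.$$

### 3.3. Asymptotic properties

**Theorem 3.3 (Consistency).** *Under (H1)–(H3), $\hat\theta_n\to\theta_0$ almost surely.*

Write $T_n=\sqrt n(\hat\theta_n-\theta_0)$.

**Theorem 3.4 (Equivalence with the score).** *Assume (H1)–(H4). For almost every path $\Delta$ and all $M,\kappa>0$,*
$$\mathbb P_\Delta\big(\min(|T_n|,|S_n|)\le M,\ |T_n+J^{-1}S_n|>\kappa\big)\to0.\tag{3}$$
*Hence, under $\mathbb P_\Delta$ as well as under $\mathbb P$, $T_n$ converges in distribution if and only if $S_n$ does. In that case $T_n+J^{-1}S_n\to0$ in probability.*

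It remains to give conditions for the normality of the score. Let
$$\alpha(h)=\sup\big\{|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|:\ F\in\sigma(\eta_t,t\le0),\ G\in\sigma(\eta_t,t\ge h)\big\}.$$
For a random variable $\xi$, let $\chi_\xi(x)=\inf\{y\ge0:\mathbb P(|\xi|>y)\le x\}$. Put
$$\tau(h)=\int_0^{\alpha(h)}\chi_{\eta_0}^4(x)\,dx.$$
The condition $\sum_h\tau(h)<\infty$ is that of Doukhan et al. (1994), written for the squares $\eta_t^2$. We assume one of the following.

**(H5a)** $\mathbb E(\epsilon_t\mid\Delta,\epsilon_{t-1},\epsilon_{t-2},\dots)=0$ and $\mathbb E|\Upsilon_0|^2<\infty$.

**(H5b)** The process $\eta$ is independent of $\Delta$, $\mathbb E\eta_0^4<\infty$, and $\sum_{h\ge1}\tau(h)(\mu_1+\dots+\mu_{6h})^2<\infty$.

**Theorem 3.5 (Asymptotic normality).** *Assume (H1)–(H4), and either (H5a) or (H5b). Then the series $I=\sum_{k\in\mathbb Z}\mathbb E(\Upsilon_0\Upsilon_k')$ converges absolutely, and*
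$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\ \mathcal D\ }\mathcal N(0,J^{-1}IJ^{-1}).\tag{4}$$
*The convergence holds under $\mathbb P_\Delta$ for almost every path $\Delta$, and therefore also under $\mathbb P$.*

If $\eta$ is i.i.d. and independent of $\Delta$, then (H5a) follows from (H4), so a finite variance suffices. If moreover $\sigma$ is constant, the covariance in (4) is $\sigma^2J^{-1}$.

To make (H4) and (H5b) explicit, we introduce a condition that involves only the true parameter:
$$(\mathbf E_r)\qquad\limsup_{k\to\infty}\frac1k\ln\mathbb E\big(\|A_{0,k}\|^r+\|B_{0,k}(\theta_0)\|^r\big)<0.$$

**Corollary 3.6.** *Assume (H1)–(H3). Let $\eta$ be independent of $\Delta$, with $\mathbb E\eta_0^4<\infty$ and $\sum_h\tau(h)<\infty$. The conclusions of Theorem 3.5 hold in each of the following cases.*

1. *(H4) holds and $\sum_hh\,\tau(h)<\infty$.*
2. *$(\mathbf E_4)$ holds, or $(\mathbf E_2)$ holds and $pq=0$.*
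3. *$\Delta$ is a Markov chain and (H4) holds. For Markov chains, $(\mathbf E_2)$ implies (H4).*

For a Markov chain with transition probabilities $P(s,s')$, condition $(\mathbf E_2)$ holds when the two matrices with $(s',s)$ blocks $P(s,s')A(s')^{\otimes2}$ and $P(s,s')B(s',\theta_0)^{\otimes2}$ have spectral radius less than one. This is the type of second order condition used by Francq and Zakoïan (2001).

**Remark 3.7 (Comparison with BMR).** Theorem 3.8 of BMR is contained in Point 2 of the corollary.

- Their noise is mixing and independent of the ergodic process $\Delta$. The pair is therefore ergodic, and (H1) holds.
- Our products $A_{t,k}$ and $B_{t,k}(\theta)$ are diagonal blocks of the block triangular products in their assumption (A5b). That assumption thus gives $(\mathbf E_4)$, and gives negative Lyapunov exponents by Jensen's inequality.
- Hölder's inequality gives $\tau(h)\le\|\eta_0\|_{4+2\nu}^4\,\alpha(h)^{\nu/(\nu+2)}$, which they assume summable.
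- (H3) is the invertibility of $J$, which their conclusion presupposes. It has to be assumed, since it fails when $p=q=1$ and $a_1^0=b_1^0$.

Their mixing condition on $\Delta$ is not used.

## 4. Examples

In both examples the noise is i.i.d. with mean zero and variance one, and it is independent of $\Delta$.

### 4.1. The ARMARC$(1,0)$ model: a necessary and sufficient condition

Consider $X_t=a^0(\Delta_t)X_{t-1}+\epsilon_t$, where $\Delta$ is stationary and ergodic and $\mathbb E\ln|a^0(\Delta_0)|<0$. Let $\Theta$ be a compact neighbourhood of $\theta_0$. Then (H1)–(H3) hold. Put
$$J_s=\mathbb E(\mathbf 1_{[\Delta_0=s]}X_{-1}^2)=\sum_{k\ge0}\mathbb E\Big(\mathbf 1_{[\Delta_0=s]}\prod_{j=1}^ka^0(\Delta_{-j})^2\Big)\in(0,\infty].$$

**Proposition 4.1.** *We have $T_n\xrightarrow{\mathcal D}\mathcal N(0,\operatorname{diag}(1/J_s))$, with the convention $1/\infty=0$. In particular, the limit is non-degenerate if and only if (H4) holds.*

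*Proof.* By Theorem 3.3, $\hat\theta_n$ is eventually an interior point. Then $\hat a_n(s)-a^0(s)=M_n(s)/V_n(s)$, where
$$M_n(s)=\sum_{t=2}^n\mathbf 1_{[\Delta_t=s]}X_{t-1}\epsilon_t,\qquad V_n(s)=\sum_{t=2}^n\mathbf 1_{[\Delta_t=s]}X_{t-1}^2.$$
The ergodic theorem gives $V_n(s)/n\to J_s$. The coordinates with $J_s<\infty$ are handled jointly by the central limit theorem for stationary ergodic martingale differences.

Let $J_s=\infty$, and drop $s$ from the notation. Since $V_n$ is predictable, we may stop the sum $M_n$ just before $V_n$ exceeds $x$. This gives $\mathbb P(|M_n|>y,\ V_n\le x)\le x/y^2$. Summing over the ranges $2^jLn\le V_n\le2^{j+1}Ln$, $j\ge0$, we get
$$\mathbb P(\sqrt n|M_n|>\kappa V_n,\ V_n\ge Ln)\le\frac4{\kappa^2L}.$$
Since $L$ is arbitrary and $V_n/n\to\infty$, it follows that $\sqrt nM_n/V_n\to0$ in probability. $\square$

Take for instance the Markov example of Section 4.2 of BMR. There $a^0(1)=0$, and the chain stays in state 2 with probability $\lambda\in(0,1)$. Their assumption (A5b) requires $|a^0(2)|<\lambda^{-1/(8+4\nu)}$. Corollary 3.6 gives (4), for all their weak noises, whenever
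$$|a^0(2)|<\lambda^{-1/2}.$$
This bound is exact. If $|a^0(2)|\ge\lambda^{-1/2}$, then $J_1=J_2=\infty$, and $T_n\to0$ in probability for i.i.d. noise.

### 4.2. Modulating renewal process: the ARMARC$(0,1)$ model

Consider a stationary renewal process on $\mathbb Z$ whose gaps are distributed as $N$, with $1<\mathbb EN\le2$. Let $\Delta_t=1$ at the renewal times and $\Delta_t=2$ otherwise. Let the noise be standard Gaussian, and let
$$X_t=\epsilon_t-b^0(\Delta_t)\epsilon_{t-1},\qquad\theta_0=(b^0(1),b^0(2))=(0,1),\qquad\Theta=[-\tfrac12,\tfrac12]\times[\tfrac12,\tfrac32].$$
Since $\mathbb P(\Delta_0=1)=1/\mathbb EN\ge1/2$, we have $\gamma_B\le\frac12\ln\frac34$ on $\Theta$. Thus (H1)–(H3) hold, and the LSE is strongly consistent.

**Proposition 4.2.**

1. *(H4) holds if and only if $\mathbb EN^2<\infty$. In that case*
$$T_n\xrightarrow{\mathcal D}\mathcal N\Big(0,\operatorname{diag}\Big(1,\frac{2\,\mathbb EN}{\mathbb E[N(N-1)]}\Big)\Big).$$
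*This remains true when $N$ has no exponential moment, although then $\mathbb E\epsilon_0^2(\theta)=\infty$ at every $\theta=(0,b)\in\Theta$ with $b>1$.*
2. *There is a law of $N$ for which $\mathbb E|Z_0|^s<\infty$ for all $0<s<2$, but $(T_n)$ is not tight.*
3. *For every positive sequence $\omega_n\to0$, there is a law of $N$ for which $\limsup_n\mathbb P(|\hat\theta_n-\theta_0|>\omega_n)>0$.*

*Proof.* Let $-\zeta$ be the last renewal time not exceeding $0$, so that $\mathbb P(\zeta=j)=\mathbb P(N>j)/\mathbb EN$. Solving the recursions gives
$$Z_0=\Big(\epsilon_{-\zeta-1},\ \sum_{j=1}^\zeta\epsilon_{-j}\Big)',\qquad\epsilon_0(0,b)=\epsilon_0+(b-1)\sum_{j=1}^\zeta b^{j-1}\epsilon_{-j}.$$
Hence $J=\operatorname{diag}(1,\mathbb E\zeta)$, and Point 1 follows from Theorem 3.5. We also obtain, for $0<s<2$,
$$\mathbb E|Z_0|^s\le\mathbb E(1+\zeta)^{s/2}\le\mathbb EN^{1+s/2}.\tag{5}$$

Now take integers $1=L_0<L_1<\cdots$ and $(n_k)_{k\ge1}$ such that
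$$n_k\ge2^kL_k,\qquad n_{k+1}\ge2n_k,\qquad\frac{L_k^2}{kn_kL_{k-1}}\to\infty.\tag{6}$$
Let $\mathbb P(N=L_k)=1/n_k$ for $k\ge1$, and put the remaining mass at $1$. Then $1<\mathbb EN\le2$. We claim that
$$\liminf_k\mathbb P(|\hat\theta_{n_k}-\theta_0|>r_k)>0,\qquad\text{where }r_k=\frac{L_k}{k^2n_kL_{k-1}}.\tag{7}$$

Points 2 and 3 follow from (7) by choosing $L_k$ recursively, large enough for (6) and for the following requirements.

- For Point 2, take $n_k=\lfloor L_k^2/\ln L_k\rfloor$ with $\ln L_k\ge k^6L_{k-1}^2$. Then $\sqrt{n_k}\,r_k\ge k$, and the right side of (5) is finite.
- For Point 3, take $n_k=2^kL_k$. Then $r_k$ does not depend on $L_k$, so we can arrange that $\omega_{n_k}\le r_k$.

We turn to (7). Write $n,L,\ell,r$ for $n_k,L_k,L_{k-1},r_k$, and let $x_0=kr$. By (6),
$$\ell x_0\to0,\qquad Lx_0\to\infty,\qquad n\ell x_0^2=Lx_0/k.$$

*Step 1: one long block.* A block consists of a renewal time and the following times before the next renewal. Let $\mathcal E_k$ be the event that $\Delta_1=1$, that $\{1,\dots,n\}$ contains one complete block of length $L$, and that all other blocks meeting $\{1,\dots,n\}$ have length at most $\ell$.

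Given $\Delta_1=1$, the successive gaps $N_1,N_2,\dots$ are i.i.d., and $\mathbb P(N>\ell)\le2/n$. For $j\le n/8$, consider the disjoint events
$$\{N_j=L,\ \ N_i\le\ell\text{ for all other }i\le n,\ \ N_1+\dots+N_{j-1}\le n/2\}.$$
Each implies $\mathcal E_k$. Since $\mathbb E(N\mid N\le\ell)\le2$, Markov's inequality shows that each has probability at least $(2n)^{-1}(1-2/n)^n$. Hence $\liminf_k\mathbb P(\mathcal E_k)>0$.

From now on we condition on a path in $\mathcal E_k$. All estimates are uniform over such paths. With vectors indexed by $1,\dots,n$, we have $X=\mathbf B_{\theta_0}\epsilon$. The LSE minimizes $F(\theta)=|e(\theta)|^2-|\epsilon|^2$.

*Step 2: a low value of $F$.* Label the long block $0,\dots,L-1$, and put $f(x)=\sum_{t=0}^{L-1}(1+x)^{-t}\epsilon_t$. The correlation of the centred Gaussian variables $f(x_0)$ and $f(2x_0)$ tends to $2\sqrt2/3<1$. With probability bounded away from zero they have opposite signs, and $f$ then has a zero in $[x_0,2x_0]$. Let $x$ be the smallest such zero, and put $x=x_0$ if there is none.

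Write $e_t=e_t(0,1+x)$ and $D_t=e_t-\epsilon_t$. Then $D_t=0$ at renewal times, and within each block
$$D_{t+1}=(1+x)D_t+x\epsilon_t=D_t+xe_t.$$
If $f(x)=0$, one further step of this recursion at the end of the long block gives the value $x(1+x)^{L-1}f(x)=0$. Summing $D_{t+1}^2-D_t^2$ over that block therefore yields $2\sum D_te_t=-x\sum e_t^2$. Consequently
$$\sum\epsilon_t^2=\sum(e_t-D_t)^2\ge(1+x)\sum e_t^2.$$
So, when $f(x)=0$, the long block contributes at most $-(1+o_{\mathbb P}(1))Lx_0$ to $F(0,1+x)$.

The noise in the other blocks is independent of $x$. There we have
$$\mathbb E_\Delta(D_t^2\mid x)\le x^2\ell(1+x)^{2\ell}\le C\ell x_0^2,$$
and the variables $\epsilon_tD_t$ are orthogonal. The total contribution $\sum(D_t^2+2\epsilon_tD_t)$ of these blocks is thus
$$O_{\mathbb P}\big(n\ell x_0^2+(n\ell x_0^2)^{1/2}\big)=o_{\mathbb P}(Lx_0).$$
It follows that $\min_\Theta F\le-Lx_0/2$ with probability bounded away from zero.

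*Step 3: no such value near $\theta_0$.* Define $v\in\mathbb R^n$ by $\mathbf B_{(0,1-r)}'v=\epsilon$, that is,
$$v_t=\epsilon_t+(1-r)\mathbf 1_{[\Delta_{t+1}=2]}v_{t+1},\qquad v_{n+1}=0.$$
Then $\mathbb E_\Delta v_t^2\le1/r$ on the long block and $\mathbb E_\Delta v_t^2\le\ell$ elsewhere. Hence
$$H:=r^2\,\mathbb E_\Delta|v|^2\le Lr+n\ell r^2\le2Lx_0/k.$$

Let $|\theta-\theta_0|\le r$ and $y=\mathbf B_\theta'v$. Then $|y-\epsilon|\le2r|v|$ and $y'e(\theta)=v'X=v'\mathbf B_{\theta_0}\epsilon$. From $|e(\theta)|^2\ge2y'e(\theta)-|y|^2$ we obtain
$$F(\theta)\ge-|y-\epsilon|^2+2v'(\mathbf B_{\theta_0}-\mathbf B_\theta)\epsilon\ge-4r^2|v|^2-2r\sum_{s=1}^2\Big|\sum_{t=2}^n\mathbf 1_{[\Delta_t=s]}\epsilon_{t-1}v_t\Big|.$$
The last bound does not depend on $\theta$. The variables $\epsilon_{t-1}v_t$ are orthogonal, with variances $\mathbb E_\Delta v_t^2$. The bound is therefore $O_{\mathbb P}(H+\sqrt H)=o_{\mathbb P}(Lx_0)$. Together with Step 2, this proves (7). $\square$

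## 5. Conclusion

For identifiable ARMARC models with negative Lyapunov exponents, finite information reduces the limit theory of the LSE to that of the score, whatever the ergodic regime process. The information condition is necessary for a non-degenerate limit in first order autoregressions with i.i.d. errors, and in general it cannot be replaced by lower moments. We have not shown that it is necessary in every individual model. Nor have we treated the estimation of $I$ under these weaker assumptions.

## Appendix A. Proofs

We work on the canonical space of $(\Delta,\epsilon)$. An event of $\mathbb P$-probability one has $\mathbb P_\Delta$-probability one for almost every path, and we use this without further mention.

### A.1. Proof of Proposition 3.1

Call a sequence $(y_t)_{t\in\mathbb Z}$ *tempered* if $y_t=O(e^{c|t|})$ for every $c>0$. Call it *negligible* if, in addition, it tends to zero geometrically as $t\to+\infty$. For $0<\rho<1$, both classes are stable under $y\mapsto(\sum_{k\ge0}\rho^k|y_{t-k}|)_t$. Both are stable under multiplication by a tempered sequence. By the Borel–Cantelli lemma, $\epsilon$ is almost surely tempered.

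The following bound is of a kind familiar for random dynamical systems (Arnold, 1998).

**Lemma A.1.** *There are $\rho\in(0,1)$ and a $\Delta$-measurable, almost surely tempered sequence $\Gamma_t\ge1$ such that*
$$\|A_{t,k}\|+\sup_{\theta\in\Theta}\|B_{t,k}(\theta)\|\le\Gamma_t\rho^k,\qquad t\in\mathbb Z,\ k\ge0.$$

*Proof.* For $\theta^*\in\Theta$, choose $k$ with $\mathbb E\ln\|B_{0,k}(\theta^*)\|<0$. By continuity, $\mathbb E\ln\sup_{\theta\in\mathcal V}\|B_{0,k}(\theta)\|<0$ for some bounded neighbourhood $\mathcal V$ of $\theta^*$. Kingman's subadditive ergodic theorem then shows that $m^{-1}\ln\sup_{\mathcal V}\|B_{0,m}\|$ tends almost surely to a negative constant, possibly $-\infty$. The same holds for $A_{0,m}$.

Covering $\Theta$ by finitely many such neighbourhoods, we find $\rho<1$ for which
$$\Gamma_t:=\sup_{k\ge0}\rho^{-k}\big(\|A_{t,k}\|+\sup_\Theta\|B_{t,k}\|\big)<\infty\quad\text{a.s.}$$
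We have $1\le\Gamma_t\le C\Gamma_{t-1}$. The stationary increments of $\ln\Gamma_t$ are thus bounded above. By the ergodic theorem, $t^{-1}\ln\Gamma_t$ has a limit in $[-\infty,\infty)$ as $t\to\pm\infty$. This limit is zero, because the law of $\Gamma_t$ does not depend on $t$. $\square$

Let $f_{t,k}$ and $g_{t,k}(\theta)$ be the $(1,1)$ entries of $A_{t,k}$ and $B_{t,k}(\theta)$. We set them equal to $\mathbf 1_{[k=0]}$ when $p=0$, respectively $q=0$. Define
$$(\mathcal Fy)_t=\sum_{k\ge0}f_{t,k}y_{t-k},\qquad(\mathcal G_\theta y)_t=\sum_{k\ge0}g_{t,k}(\theta)y_{t-k}.$$
By Lemma A.1, these maps preserve tempered sequences and negligible sequences, with bounds uniform in $\theta$. On tempered sequences they are the inverses of $\mathcal A_{\theta_0}$ and $\mathcal B_\theta$. Hence
$$X=\mathcal F\mathcal B_{\theta_0}\epsilon,\qquad\epsilon(\theta)=\mathcal G_\theta\mathcal A_\theta X$$
are stationary solutions, and $\epsilon(\theta_0)=\epsilon$.

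If a stationary process satisfies $\mathcal B_\theta y=0$, then $(y_0,\dots,y_{1-q})'=B_{0,k}(\theta)(y_{-k},\dots,y_{1-q-k})'$ tends to zero in probability, so $y=0$. The same argument applies to $\mathcal A_{\theta_0}$. This proves uniqueness.

Subtracting (1) from the equation for $\epsilon(\theta)$ gives
$$\mathcal B_\theta(\epsilon(\theta)-\epsilon)=(\theta-\theta_0)'\phi,\qquad\text{that is,}\qquad\epsilon_t(\theta)=\epsilon_t+(\theta-\theta_0)'(\mathcal G_\theta\phi)_t.\tag{8}$$
The series $(\mathcal G_\theta\phi)_t$ converges uniformly on $\Theta$. So $\epsilon_t(\cdot)$ is continuous, and it is differentiable at $\theta_0$ with $Z=\mathcal G_{\theta_0}\phi$.

When expanded in terms of $\epsilon$, all these series converge absolutely almost surely. They also converge absolutely in $L^2(\mathbb P_\Delta)$, because the conditional norms $\sigma(\Delta_t)$ are bounded. Collecting terms gives (2). Finally, since $\mathcal B_{\theta_0}Z=\phi$, the process $\lambda'Z$ vanishes if and only if $\lambda'\phi$ does. $\square$

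We also record the effect of the initial values. Let $\tilde\phi$ be obtained from $\phi$ by replacing $X$ and $\epsilon$ with $\tilde X$ and $e(\theta_0)$. As in (8),
$$\mathcal B_\theta(e(\theta)-e(\theta_0))=(\theta-\theta_0)'\tilde\phi,\qquad\tilde Z_t:=\nabla e_t(\theta_0)=(\mathcal G_{\theta_0}\tilde\phi)_t.\tag{9}$$
The sequence $\tilde X-X$ is negligible, and $e(\theta)-\epsilon(\theta)=\mathcal G_\theta\mathcal A_\theta(\tilde X-X)$. Therefore $\sup_\Theta|e_t(\theta)-\epsilon_t(\theta)|$, $\tilde\phi-\phi$ and $\tilde Z-Z$ are negligible. Since $\sup_\Theta|\epsilon_t(\theta)|$ and $Z$ are tempered, we obtain almost surely
$$\sum_{t\ge1}\Big(\sup_\Theta|e_t^2(\theta)-\epsilon_t^2(\theta)|+|e_t(\theta_0)-\epsilon_t|+|\tilde Z_t-Z_t|+|e_t(\theta_0)\tilde Z_t-\Upsilon_t|\Big)<\infty.\tag{10}$$

### A.2. Proof of Proposition 3.2

Point 1 follows from (10).

In matrix formulas, a scalar process stands for the vector of its values at times $1,\dots,n$. An $\mathbb R^d$-valued process stands for the corresponding $n\times d$ matrix. Write $e=e(\theta_0)$, $g_{t,k}=g_{t,k}(\theta_0)$, $\mathbf B=\mathbf B_{\theta_0}$ and $\mathbf G=\mathbf B^{-1}$. The $(t,t-k)$ entry of $\mathbf G$ is $g_{t,k}$.

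**Lemma A.2.** *Under (H1), (H2) and (H4), the series $U_t=\sum_{k\ge0}g_{t+k,k}\epsilon_{t+k}$ converges in $L^2(\mathbb P)$. For almost every path, $\|\mathbf G\|=o(\sqrt n)$, and $n^{-1/2}|\mathbf G'e-U|\to0$ in $\mathbb P_\Delta$-probability.*

*Proof.* If $q\ge1$, the sum over $s$ of the components of $Z_t$ indexed by $b_1(s)$ equals $\sum_kg_{t,k}\epsilon_{t-k-1}$. So (H4) implies $\sum_k\mathbb Eg_{0,k}^2<\infty$. This is trivial if $q=0$. The first assertion follows by orthogonality.

Let $\beta_m=\sum_{k>m}\mathbb Eg_{0,k}^2$, which tends to zero. The part of $\mathbf G$ on the diagonals $k\le m$ has norm at most a constant $C_m$, because $\mathcal S$ is finite. The remaining part has squared Frobenius norm at most $\sum_{t=1}^n\sum_{k>m}g_{t,k}^2$. By the ergodic theorem, $\limsup_n n^{-1}\|\mathbf G\|^2\le\beta_m$ for every $m$.

Similarly,
$$\mathbb E_\Delta|\mathbf G'\epsilon-U|^2\le C\sum_{t=1}^n\sum_{k>n-t}g_{t+k,k}^2\le C_m+C\sum_{t=1}^n\sum_{k>m}g_{t+k,k}^2$$
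for every $m$, so the left side is $o(n)$ almost surely. Finally, $|\mathbf G'(e-\epsilon)|\le\|\mathbf G\|\,|e-\epsilon|=o(\sqrt n)$ by (10). $\square$

*Step 1: an exact identity.* Let $\delta=u/\sqrt n$, and write
$$\mathbf B_{\theta_0+\delta}=\mathbf B-\mathbf N(\delta),\qquad\mathbf N(\delta)=\sum_{l=1}^d\delta_l\mathbf N_l.$$
Here $\mathbf N_l=0$ for an autoregressive coordinate. For the coordinate $b_j(s)$, we have $(\mathbf N_ly)_t=\mathbf 1_{[\Delta_t=s,\ t>j]}\,y_{t-j}$. In particular $\|\mathbf N(\delta)\|\le\sqrt d\,|\delta|$.

Put $D=e(\theta_0+\delta)-e$ and $R=D-\tilde Z\delta$. By (9), $(\mathbf B-\mathbf N(\delta))D=\mathbf B\tilde Z\delta$. Hence
$$\mathbf BR=\mathbf N(\delta)D.\tag{11}$$
Let $\tilde Y$ be the $n\times d$ matrix with columns $\mathbf N_l'\mathbf G'e$. By (11),
$$e'R=(\tilde Y\delta)'D=\delta'\tilde Y'\tilde Z\delta+\delta'\tilde Y'R.$$
Expanding $\Lambda_n(u)=2e'D+|D|^2$, we obtain
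$$\Lambda_n(u)=2u'\tilde S_n+u'J_nu+2\delta'(\tilde Y+\tilde Z)'R+|R|^2,\qquad J_n:=\frac{\tilde Z'\tilde Z+2\tilde Y'\tilde Z}n.\tag{12}$$

*Step 2: the quadratic term.* Let $Y_t\in\mathbb R^d$ have coordinate $\mathbf 1_{[\Delta_{t+j}=s]}U_{t+j}$ at $b_j(s)$, and zero autoregressive coordinates. The process $Y$ is stationary and square integrable.

Every stationary square integrable process is almost surely $o(\sqrt n)$ at time $n$, by the Borel–Cantelli lemma. This controls the last $q$ rows of $Y$, and Lemma A.2 then gives $n^{-1/2}\|\tilde Y-Y\|\to0$ in $\mathbb P_\Delta$-probability. Also $\|\tilde Z-Z\|=O(1)$ by (10).

Now $Y_0$ is a linear combination of the $\epsilon_t$ with $t\ge1$, and $Z_0$ of those with $t\le-1$, both with $\Delta$-measurable coefficients. Therefore $\mathbb E(Y_0Z_0')=0$ by (H1). The ergodic theorem yields $J_n\to J$ in $\mathbb P_\Delta$-probability.

*Step 3: the cross term.* Identify $y_0\in L^2(\mathbb P)$ with the stationary process of its shifts. Then $\mathcal B_{\theta_0}$ is a bounded operator on $L^2(\mathbb P)$, with adjoint
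$$(\mathcal B^*v)_t=v_t-\sum_{j=1}^qb_j^0(\Delta_{t+j})v_{t+j}.$$
We saw in Section A.1 that $\mathcal B_{\theta_0}$ is injective. Hence $\mathcal B^*$ has dense range.

Fix a rational $\kappa>0$. By density, there is a stationary square integrable $\mathbb R^d$-valued process $V$ with
$$\|Y_0+Z_0-(\mathcal B^*V)_0\|_2<\kappa.$$
The matrices $\mathbf B'V$ and $\mathcal B^*V$ differ only in their last $q$ rows, by $o(\sqrt n)$. Let $C_0=1+\|J\|^{1/2}$ and $C_\kappa=1+\|V_0\|_2$. By the ergodic theorem and Step 2, the following bounds hold with $\mathbb P_\Delta$-probability tending to one:
$$\|\tilde Y+\tilde Z-\mathbf B'V\|\le\kappa\sqrt n,\quad\|V\|\le C_\kappa\sqrt n,\quad\|\tilde Z\|\le C_0\sqrt n,\quad\|J_n-J\|\le\kappa.$$

This event does not depend on $u$. On it, for all $|\delta|\le r:=\kappa/(C_\kappa\sqrt d)$, identity (11) gives
$$|\delta'(\tilde Y+\tilde Z)'R|\le\kappa|u||R|+|(V\delta)'\mathbf N(\delta)D|\le\kappa|u||R|+\kappa|u|(C_0|u|+|R|).$$
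Inserting this in (12), we get
$$\big|\Lambda_n(u)-\Lambda_n^*(u)-|R|^2\big|\le(3+2C_0)\,\kappa\,(|u|^2+|R|^2)\qquad\text{for all }|u|\le r\sqrt n.\tag{13}$$

*Step 4: conclusion.* If $(3+2C_0)\kappa\le1$, then (13) implies $\Lambda_n(u)\ge\Lambda_n^*(u)-(3+2C_0)\kappa|u|^2$. Since $\kappa$ is arbitrarily small, Point 3 follows.

For $|u|\le M$, identity (11) gives on the same event
$$|R|\le\sqrt d\,M\,n^{-1/2}\|\mathbf G\|\,(C_0M+|R|).$$
By Lemma A.2, $\sup_{|u|\le M}|R|\to0$ in $\mathbb P_\Delta$-probability. Point 2 now follows from (13). $\square$

### A.3. Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.** We use the argument of Wald (1949), which tolerates infinite expectations. Let $\theta^*\in\Theta\setminus\{\theta_0\}$. By (8) and (H3), $\epsilon_0(\theta^*)-\epsilon_0$ is not almost surely zero. In $L^2(\mathbb P_\Delta)$ it lies in the closed span of $(\epsilon_t)_{t<0}$, so it is orthogonal to $\epsilon_0$. Hence
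$$\mathbb E\epsilon_0^2<\mathbb E\epsilon_0^2(\theta^*)\le\infty.$$
By continuity and monotone convergence, $\theta^*$ has a neighbourhood $\mathcal V$ in $\Theta$ with $\mathbb E\inf_{\theta\in\mathcal V}\epsilon_0^2(\theta)>\mathbb E\epsilon_0^2$. The ergodic theorem and (10) give
$$\liminf_n\inf_{\mathcal V}Q_n>\tfrac12\mathbb E\epsilon_0^2=\lim_nQ_n(\theta_0)\quad\text{a.s.}$$
The complement in $\Theta$ of any open ball centred at $\theta_0$ is covered by finitely many such neighbourhoods. $\square$

**Proof of Theorem 3.4.** Write $|x|_J^2=x'Jx$ and $W_n=-J^{-1}\tilde S_n$. Then $\Lambda_n^*(u)=|u-W_n|_J^2-|W_n|_J^2$. By Theorem 3.3 and Point 3 of Proposition 3.2, with $\mathbb P_\Delta$-probability tending to one,
$$0\ge\Lambda_n(T_n)\ge\tfrac12|T_n|_J^2-2|T_n|_J|W_n|_J.$$
Thus $|T_n|_J\le4|W_n|_J$. In view of Point 1 of that proposition, it suffices to prove that
$$\mathbb P_\Delta(|T_n|_J\le M,\ |T_n-W_n|_J>\kappa)\to0\qquad\text{for all }M,\kappa>0.$$

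On this event, let $u$ be the point of the segment $[T_n,W_n]$ with $|u-T_n|_J=\kappa$. Then $\Lambda_n^*(T_n)-\Lambda_n^*(u)\ge\kappa^2$. For large $n$ we have $\theta_0+u/\sqrt n\in\Theta$, so that $\Lambda_n(T_n)\le\Lambda_n(u)$. Consequently
$$\sup_{|x|_J\le M+\kappa}|\Lambda_n(x)-\Lambda_n^*(x)|\ge\kappa^2/2.$$
By Point 2, this has probability tending to zero, which proves (3). The version under $\mathbb P$ follows by dominated convergence. The last assertions follow because a sequence that converges in distribution is tight. $\square$

### A.4. Proof of Theorem 3.5

By Theorem 3.4, it suffices to show that $I$ exists and that $S_n\to\mathcal N(0,I)$ under $\mathbb P_\Delta$.

**The case (H5a).** The process $\Upsilon$ is a stationary square integrable martingale difference for the filtration $\mathcal H_t=\sigma(\Delta,\epsilon_t,\epsilon_{t-1},\dots)$. So $I=\mathbb E(\Upsilon_0\Upsilon_0')$. By the ergodic theorem, almost surely and for every integer $M$,
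$$\frac1n\sum_{t=1}^n\mathbb E(\Upsilon_t\Upsilon_t'\mid\mathcal H_{t-1})\to I,$$
$$\frac1n\sum_{t=1}^n\mathbb E(|\Upsilon_t|^2\mathbf 1_{[|\Upsilon_t|>M]}\mid\mathcal H_{t-1})\to\mathbb E(|\Upsilon_0|^2\mathbf 1_{[|\Upsilon_0|>M]}).$$
Since $\Delta$ is $\mathcal H_{t-1}$-measurable, these are also conditional expectations under $\mathbb P_\Delta$. The conditional variance condition and the conditional Lindeberg condition thus hold under $\mathbb P_\Delta$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the result.

**The case (H5b).** We use two published results.

**Lemma A.3 (Rio, 1993).** *Let $\xi$ and $\xi'$ be integrable, with $\chi_\xi\chi_{\xi'}$ integrable on $(0,1)$. If $\alpha$ is the strong mixing coefficient between $\sigma(\xi)$ and $\sigma(\xi')$, then $|\operatorname{Cov}(\xi,\xi')|\le4\int_0^\alpha\chi_\xi(x)\chi_{\xi'}(x)\,dx$.*

**Lemma A.4 (Herrndorf, 1984, bounded case).** *Let $(y_t)_{t\ge1}$ be centred and uniformly bounded, not necessarily stationary, with summable strong mixing coefficients. If $n^{-1}\operatorname{Var}(\sum_{t=1}^ny_t)\to s^2$, then $n^{-1/2}\sum_{t=1}^ny_t\to\mathcal N(0,s^2)$ in distribution.*

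The case $s=0$ of Lemma A.4 is trivial. By (H3), some $\mu_i$ is positive, so (H5b) implies $\sum_h\tau(h)<\infty$. Since $\chi_{\eta_0}$ is non-increasing, $\tau(h)\ge\alpha(h)\mathbb E\eta_0^4$. Hence $\sum_h\alpha(h)<\infty$ as well.

If $|\xi|$ is bounded by a product of $m\le3$ of the variables $|\eta_t|$, a union bound gives $\chi_\xi(x)\le\chi_{\eta_0}^m(x/3)$. Suppose that $\xi$ and $\xi'$ are bounded by such products, with four factors in total. Suppose also that they are functions of a past and a future of $\eta$ at distance $h\ge1$. Then Lemma A.3 gives
$$|\operatorname{Cov}(\xi,\xi')|\le12\,\tau(h).\tag{14}$$

As in Francq and Zakoïan (1998) and BMR, we truncate the expansion (2). The tail must here be controlled path by path.

*Step 1: a covariance bound.* For $i,j\ge1$, put
$$\xi_{t,i}=\eta_t\eta_{t-i},\qquad\mathcal K(i,j)=\sum_{k\in\mathbb Z}|\mathbb E(\xi_{0,i}\xi_{k,j})|=\mathcal K(j,i).$$
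The four times $0,-i,k,k-j$ have diameter at least $\max(i,j,|k|)$. When they are ordered, the largest gap between consecutive ones is therefore at least $(\max(i,j)+|k|)/6$.

Split the product $\xi_{0,i}\xi_{k,j}$ at this gap. Since $\eta$ is centred and orthonormal, the product of the expectations of the two parts vanishes unless $k=0$ and $i=j$. In that case it is at most one. By (14),
$$\mathcal K(i,j)\le\mathbf 1_{[i=j]}+C\sum_{h\ge\max(i,j)/6}\tau(h).$$
Assumptions (H4) and (H5b) now give
$$\sum_{i,j\ge1}\mu_i\mu_j\mathcal K(i,j)\le\sum_i\mu_i^2+C\sum_{h\ge1}\tau(h)\Big(\sum_{i\le6h}\mu_i\Big)^2<\infty.\tag{15}$$
By independence of $\eta$ and $\Delta$, it follows that $\Upsilon_t=\sum_i\sigma(\Delta_t)c_{t,i}\xi_{t,i}$ converges in $L^2$, and that the series $I$ converges absolutely.

Fix $\lambda\in\mathbb Q^d$ and put $w_{t,i}=\sigma(\Delta_t)\lambda'c_{t,i}$, so that $\|w_{0,i}\|_2\le C\mu_i$. Again by (15),
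$$s_m^2:=\sum_{i,j\le m}\sum_{k\in\mathbb Z}\mathbb E(w_{0,i}w_{k,j})\,\mathbb E(\xi_{0,i}\xi_{k,j})\longrightarrow\lambda'I\lambda\qquad(m\to\infty).$$

*Step 2: the distant lags.* Discard the indices with $\mu_i=0$, for which $w_{t,i}=0$. We have
$$2|w_{t,i}w_{t',j}|\le w_{t,i}^2\,\mu_j/\mu_i+w_{t',j}^2\,\mu_i/\mu_j.$$
With Fatou's lemma, this gives
$$\frac1n\mathbb E_\Delta\Big(\sum_{t=1}^n\sum_{i>m}w_{t,i}\xi_{t,i}\Big)^2\le\frac1n\sum_{t=1}^n\sum_{i,j>m}w_{t,i}^2\frac{\mu_j}{\mu_i}\mathcal K(i,j).$$
The right side is an ergodic average. Its almost sure limit is at most $C\sum_{i,j>m}\mu_i\mu_j\mathcal K(i,j)$, which tends to zero as $m\to\infty$.

*Step 3: the first $m$ lags.* Fix $m$. The weights $w_{t,i}$, $i\le m$, are bounded by a constant. For an integer $M$, let $\xi_{t,i}^M$ be the centred version of $\xi_{t,i}\mathbf 1_{[|\xi_{t,i}|\le M]}$.

Consider the covariances at lag $k$ among the variables $\xi_{t,i}^M$, and among the variables $\xi_{t,i}-\xi_{t,i}^M$, for $i\le m$. They are bounded uniformly in $M$. For $|k|>m$, they are at most $12\tau(|k|-m)$ in absolute value, by (14). Moreover $\xi_{t,i}^M\to\xi_{t,i}$ in $L^2$. Dominated convergence in $k$ gives
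$$\lim_{M\to\infty}\sup_n\frac1n\mathbb E_\Delta\Big(\sum_{t=1}^n\sum_{i\le m}w_{t,i}(\xi_{t,i}-\xi_{t,i}^M)\Big)^2=0.\tag{16}$$

Put $y_t=\sum_{i\le m}w_{t,i}\xi_{t,i}^M$. The same bounds, with the ergodic theorem applied to $w_{t,i}w_{t+k,j}$, give almost surely
$$\frac1n\mathbb E_\Delta\Big(\sum_{t=1}^ny_t\Big)^2\to s_{m,M}^2:=\sum_{i,j\le m}\sum_{k\in\mathbb Z}\mathbb E(w_{0,i}w_{k,j})\,\mathbb E(\xi_{0,i}^M\xi_{k,j}^M).$$
They also give $s_{m,M}^2\to s_m^2$ as $M\to\infty$.

Under $\mathbb P_\Delta$ the weights are deterministic. So $(y_t)$ is centred and uniformly bounded, and its mixing coefficients are at most $\alpha(h-m)$ for $h>m$. By Lemma A.4, $n^{-1/2}\sum_{t=1}^ny_t\to\mathcal N(0,s_{m,M}^2)$ under $\mathbb P_\Delta$.

Let $M\to\infty$ using (16), and then $m\to\infty$ using Steps 1 and 2. We obtain $\lambda'S_n\to\mathcal N(0,\lambda'I\lambda)$ under $\mathbb P_\Delta$. Only countably many null sets of paths have been discarded, so this holds simultaneously for all $\lambda\in\mathbb Q^d$. In particular $(S_n)$ is tight, and the characteristic function of any limit point agrees with that of $\mathcal N(0,I)$ on $\mathbb Q^d$. Hence $S_n\to\mathcal N(0,I)$. $\square$

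### A.5. Proof of Corollary 3.6

Point 1 follows from the inequality $(\sum_{i\le6h}\mu_i)^2\le6h\sum_i\mu_i^2$. For the other points it suffices to prove that $\sum_i\mu_i<\infty$, since this implies both (H4) and (H5b).

From $Z=\mathcal G_{\theta_0}\phi$ and $X=\mathcal F\mathcal B_{\theta_0}\epsilon$ we get
$$\sum_i\mu_i\le C\sum_{k\ge0}\|g_{0,k}\|_2+C\sum_{j=1}^p\sum_{k,l\ge0}\|g_{0,k}f_{-k-j,l}\|_2.\tag{17}$$
Under $(\mathbf E_4)$ this is finite, by the Cauchy–Schwarz inequality. If $p=0$ the last sum is absent, and if $q=0$ then $g_{0,k}=\mathbf 1_{[k=0]}$. In these two cases $(\mathbf E_2)$ suffices. This proves Point 2.

Now let $\Delta$ be a Markov chain with stationary law $\pi$. Since $P(s,s')\le\pi(s')/\min\pi$, we have $\mathbb E(FG)\le\mathbb EF\,\mathbb EG/\min\pi$ for non-negative functions $F$ of $(\Delta_u)_{u\le t}$ and $G$ of $(\Delta_u)_{u>t}$. Hence
$$\|g_{0,k}f_{-k-j,l}\|_2\le C\|g_{0,k}\|_2\|f_{0,l}\|_2.$$
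By (17), $(\mathbf E_2)$ implies (H4).

Finally, assume only (H4). Stack the last $\max(p,q)$ values of $X$, $\epsilon$ and $Z$ in a vector $\mathbf x_t$. By (1) and the relation $\mathcal B_{\theta_0}Z=\phi$,
$$\mathbf x_t=\mathbf F(\Delta_t)\mathbf x_{t-1}+\mathbf h\,\epsilon_t$$
for some matrices $\mathbf F(s)$ and some vector $\mathbf h$. Thus $c_{i,i}/\sigma(\Delta_0)$ is a fixed subvector of $\mathbf y_i=\mathbf F(\Delta_i)\cdots\mathbf F(\Delta_1)\mathbf h$. By the Markov property,
$$\mathbb E(\mathbf 1_{[\Delta_{i+1}=s']}\mathbf y_{i+1}^{\otimes2})=\sum_sP(s,s')\,\mathbf F(s')^{\otimes2}\,\mathbb E(\mathbf 1_{[\Delta_i=s]}\mathbf y_i^{\otimes2}).$$
So the sequence $\mathbb E|c_{i,i}/\sigma(\Delta_0)|^2$ satisfies a linear recurrence with constant coefficients. It is comparable to $\mu_i^2$, and therefore tends to zero. A linear recurrent sequence that tends to zero does so geometrically. Hence $\sum_i\mu_i<\infty$. $\square$

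## References

Alj, A., Ley, C. and Mélard, G. (2015). Asymptotic properties of QML estimators for VARMA models with time-dependent coefficients: Part I. arXiv:1506.01606.

Arnold, L. (1998). *Random Dynamical Systems*. Springer.

Azrak, R. and Mélard, G. (2006). Asymptotic properties of quasi-maximum likelihood estimators for ARMA models with time-dependent coefficients. *Stat. Inference Stoch. Process.* 9, 279–330.

Bibi, A. and Francq, C. (2003). Consistent and asymptotically normal estimators for cyclically time-dependent linear models. *Ann. Inst. Statist. Math.* 55, 41–68.

Boubacar Maïnassara, Y., Bra, A. and Rabehasaina, L. (2026). Asymptotic properties for weak Markov-switching AR(p) models. arXiv:2611.18362.

Boubacar Maïnassara, Y. and Rabehasaina, L. (2020). Estimation of weak ARMA models with regime changes. *Stat. Inference Stoch. Process.* 23, 1–52. Numbering as in arXiv:1801.07902.

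Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20, 1714–1730.

Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. in Appl. Probab.* 18, 211–220.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 63–82.

Francq, C. and Gautier, A. (2004a). Estimation of time-varying ARMA models with Markovian changes in regime. *Statist. Probab. Lett.* 70, 243–251.

Francq, C. and Gautier, A. (2004b). Large sample properties of parameter least squares estimates for time-varying ARMA models. *J. Time Ser. Anal.* 25, 765–783.

Francq, C., Roy, R. and Saidi, A. (2011). Asymptotic properties of weighted least squares estimation in weak PARMA models. *J. Time Ser. Anal.* 32, 699–723.

Francq, C. and Zakoïan, J.-M. (1998). Estimating linear representations of nonlinear processes. *J. Statist. Plann. Inference* 68, 145–165.

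Francq, C. and Zakoïan, J.-M. (2001). Stationarity of multivariate Markov-switching ARMA models. *J. Econometrics* 102, 339–364.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica* 57, 357–384.

Herrndorf, N. (1984). A functional central limit theorem for weakly dependent sequences of random variables. *Ann. Probab.* 12, 141–153.

Nicholls, D. F. and Quinn, B. G. (1982). *Random Coefficient Autoregressive Models: An Introduction*. Springer.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 29, 587–597.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.
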